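# Local Tests for Stability of Nonsymmetric Algebraic Multigrid under Fractional Approximation Properties

Claude

*Autonomous unpublished manuscript*

**Abstract.** Convergence theory for nonsymmetric algebraic multigrid needs a bound on the oblique projection $\Pi=P(R^*AP)^{-1}R^*A$. Approximation properties of $P$ and $R$ do not supply one, and the condition that Manteuffel and Southworth added for this purpose involves the singular vectors of the whole matrix. We ask whether stability can instead be read off from pieces of $A$, $P$ and $R$ whose size does not grow with the problem.

Assume that these matrices couple only nearby points of $\mathbb R^d$, and that $P$ and $R$ are well conditioned and satisfy fractional approximation properties with powers $\beta,\gamma$ and given constants. If $\beta+\gamma>1$, a singular value test on cubes of fixed size is necessary and sufficient for uniform stability. If $\beta+\gamma\le1$, no local test can decide stability. For $\beta,\gamma\le1$ and $1<\beta+\gamma<2$, the error of the test on cubes of side $r$ is $O(r^{1-\beta-\gamma})$, which is optimal. For stable systems with local relaxation and $\beta,\gamma>1/2$, the two-grid convergence factor in the $\sqrt{A^*A}$-norm is also determined locally, to any accuracy. If the assumptions and the test hold uniformly on all levels, a $W$-cycle with enough relaxation converges uniformly in that norm for $\beta>1/2$ and $\gamma\ge1/2$, where the earlier theory required $\beta\ge1$.

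## 1. Introduction

Algebraic multigrid (AMG) solves a sparse system $A\mathbf x=\mathbf b$ by combining relaxation with a correction from a smaller space. Given interpolation and restriction operators $P,R\in\mathbb C^{n\times n_c}$, the coarse matrix is $A_c=R^*AP$, and coarse-grid correction propagates error by $I-\Pi$, where $\Pi=PA_c^{-1}R^*A$. If $A$ is symmetric positive definite (SPD) and $R=P$, then $\Pi$ is orthogonal in the energy inner product. In nonsymmetric AMG (NS-AMG) it is usually oblique. A bound on its norm that is independent of $n$, called *stability*, must then be established separately.

Brezina et al. [5] proved two-grid convergence in the $\sqrt{A^*A}$-norm with stability as a hypothesis. Manteuffel and Southworth [12] introduced fractional approximation properties (FAPs). They derived stability from FAPs with powers $\beta,\gamma\ge1/2$, $\beta+\gamma>1$, together with a condition on the angle between two subspaces built from the singular vectors of $A$. For $\beta\ge1$ they also obtained $W$-cycle convergence. They asked for practical criteria that guarantee their condition, and suggested that the requirement $\beta+\gamma>1$ might be an artifact of the proof. Later work has concentrated on transfer operators that make $\Pi$ exactly orthogonal in some inner product [9, 13, 14, 16]. It does not decide whether a given sparse pair $P,R$ is stable.

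AMG builds $P$ and $R$ from small neighborhoods, so it is natural to ask: *is stability itself a property of small neighborhoods?* Local mode analysis [4] predicts convergence from stencils, but relies on constant coefficients. Without such structure, the smallest singular value of a matrix with short-range couplings can be approximated on patches of side $r$ [10], with error $O(1/r)$ [6, 8, 19]. Applied to $A_c$, this does not settle the question. The smallest singular value of $A_c$ typically tends to zero as $n$ grows, whether or not $\Pi$ is stable.

This paper shows that, for short-range, well-conditioned transfer operators with given FAPs, the answer is yes exactly when $\beta+\gamma>1$. Section 2.1 expresses stability through a compression of $A^{-1}$, and Section 2.2 approximates this compression by short-range matrices. Section 2.3 derives local tests for stability and a local formula for the two-grid convergence factor. Section 2.4 shows that the threshold is sharp, as is the error bound when $\beta,\gamma\le1$ and $\beta+\gamma<2$. Section 3 shows that, for positive powers above the threshold, stability implies the equivalence of inner products needed for $W$-cycle convergence. Section 4 exhibits the failure of locality for plain aggregation, and Section 5 discusses limitations.

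## 2. Two-grid convergence

### 2.1. Background, definitions, and assumptions

Let $A=U\Sigma V^*\in\mathbb C^{n\times n}$ be nonsingular with $\|A\|\le1$, and let $0<n_c<n$. Norms without a subscript are Euclidean. Write $|A|=V\Sigma V^*$ and $|A^*|=U\Sigma U^*$; these are $QA$ and $AQ$ in [12]. Set
$$\|\mathbf v\|_\alpha=\big\||A|^\alpha\mathbf v\big\|.$$
This is nonincreasing in $\alpha$, and $\alpha=0,\frac12,1$ give the $\ell^2$-, $\sqrt{A^*A}$- and $A^*A$-norms. Let $F_P$ and $F_R$ be the $\ell^2$-orthogonal projections onto $\ker P^*$ and $\ker R^*$.

Every fine and coarse index is assigned a location in $\mathbb R^d$, and several indices may share a location. A matrix has *reach* $\rho$ if an entry vanishes whenever its row and column are more than $\rho$ apart in the maximum norm. Cubes are closed and parallel to the axes.

**Definition 2.1 (Admissible triple).** Fix $\beta,\gamma\ge0$, constants $K_P,K_R,M\ge1$, and $d$. The triple $(A,P,R)$ is *admissible* if

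1. $\|F_P|A|^{-\beta}\|^2\le K_P$ and $\|F_R|A^*|^{-\gamma}\|^2\le K_R$;
2. the singular values of $P$ and $R$ lie in $[1/M,M]$;
3. $A$, $P$ and $R$ have reach $1$.

We write $K=(K_PK_R)^{1/2}$.

When $\|A\|=1$, the first condition is the FAP$(\beta,0)$ for $P$ and the FAP$(\gamma,0)$ for $R$ of [12]. Power $1/2$ is the weak approximation property, and power $1$ is equivalent to the strong one. Either power may be lowered without changing its constant. The second condition is also assumed in [12]. In the third, the unit of length is the longest coupling.

For a bounded function $g$ we have $|A|^\beta g(|A|)A^{-1}|A^*|^\gamma=V\Sigma^{\beta+\gamma-1}g(\Sigma)U^*$. The FAPs therefore give
$$\|F_P\,g(|A|)A^{-1}F_R\|\le K\sup_{0<\sigma\le1}\sigma^{\beta+\gamma-1}|g(\sigma)|.\tag{2.1}$$

**Definition 2.2 (Stability measure).** Let $D=F_PA^{-1}F_R$ and
$$s=\min\{\|D\mathbf f\|:\ R^*\mathbf f=0,\ \|\mathbf f\|=1\}.$$

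The identity in the next lemma is a form of block inversion in a hierarchical basis (compare [18]). The estimates are in the spirit of the duality argument in [15].

**Lemma 2.3 (One measure for a range of norms).** *For an admissible triple, $A_c$ is nonsingular if and only if $s>0$. In that case $I-\Pi=A^{-1}D^\dagger$, where $D^\dagger$ is the Moore–Penrose inverse. If also $0\le\alpha\le1$ and $1-\gamma\le\alpha\le\beta$, then*
$$\frac1s\le\|\Pi\|_\alpha\le\frac Ks,\qquad \|(I-\Pi)\mathbf e\|_\alpha\le\frac Ks\|\mathbf e\|_\beta.\tag{2.2}$$

*Proof.* We have $s=0$ exactly when some $\mathbf f=AP\mathbf x\neq0$ satisfies $R^*\mathbf f=0$, that is, when $A_c$ is singular.

If $s>0$, then $D$ maps $\ker R^*$ bijectively onto $\ker P^*$. The vector $\mathbf f=A(I-\Pi)\mathbf e$ satisfies $R^*\mathbf f=0$ and $D\mathbf f=F_P\mathbf e$. Hence $A(I-\Pi)=D^\dagger$, which has norm $1/s$. Since $\alpha-1\ge-\gamma$,
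$$\|(I-\Pi)\mathbf e\|_\alpha=\big\||A^*|^{\alpha-1}\mathbf f\big\|\le K_R^{1/2}\|\mathbf f\|\le\frac{K_R^{1/2}}s\|F_P\mathbf e\|\le\frac Ks\|\mathbf e\|_\beta\le\frac Ks\|\mathbf e\|_\alpha.$$
In the other direction, $\|D^\dagger\mathbf e\|=\|(I-\Pi)\mathbf e\|_1\le\|I-\Pi\|_\alpha\|\mathbf e\|$, because $0\le\alpha\le1$. Finally, $\|\Pi\|_\alpha=\|I-\Pi\|_\alpha$, as for every projection other than $0$ and $I$ in a Hilbert space [17]. ∎

Thus, for $\beta+\gamma\ge1$, a family of admissible triples is uniformly stable in one of these norms if and only if it is so in all of them. Both are equivalent to $\inf s>0$. The $\sqrt{A^*A}$-norm is included when $\beta,\gamma\ge1/2$.

**Definition 2.4 (Windows).** The *window* of a triple on a cube consists of the indices located in the cube, their locations, and the entries of $A,P,R$ between those indices. Two triples are *$\rho$-indistinguishable* if every window of side $\rho$ of either one is, after translation and renumbering, a window of the other.

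For a matrix $X$ with located rows and columns, let $\sigma_{\min}(X)=\min_{\|\mathbf u\|=1}\|X\mathbf u\|$. Let $\sigma_r^-(X)$ and $\sigma_r^+(X)$ be the minimum and maximum of $\|X\mathbf u\|$ over unit vectors supported in some cube of side $r$. To compare these quantities, put
$$\varphi(x)=\prod_{k=1}^d\sqrt{2/r}\,\cos(\pi x_k/r)\quad\text{on }[-r/2,r/2]^d,$$
and $\varphi=0$ elsewhere. Let $\varphi_y$ multiply each component located at $x$ by $\varphi(x-y)$, and define the seminorm
$$\Lambda_r(X)=\max_{\|\mathbf u\|=1}\Big(\int_{\mathbb R^d}\|(X\varphi_y-\varphi_yX)\mathbf u\|^2\,dy\Big)^{1/2}.$$
We use the following version of the known localization estimates [6, 8, 10, 19].

**Lemma 2.5 (Localization).** *For every $X$, $\Lambda_r(X)\le2\|X\|$. If $X$ has reach $\rho$, then $\Lambda_r(X)\le\pi d\rho\|X\|/r$. Moreover, for every $X$ and $\mathbf u$,*
$$\Big|\Big(\int\|X\varphi_y\mathbf u\|^2dy\Big)^{1/2}-\|X\mathbf u\|\Big|\le\Lambda_r(X)\|\mathbf u\|,\tag{2.3}$$
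$$0\le\sigma_r^-(X)-\sigma_{\min}(X)\le\Lambda_r(X),\qquad0\le\|X\|-\sigma_r^+(X)\le\Lambda_r(X).\tag{2.4}$$

*Proof.* See the Appendix. ∎

### 2.2. Building a local approximation

In this subsection and the next, assume $\beta+\gamma>1$ and fix
$$0<\varepsilon<1,\qquad\varepsilon\le\beta+\gamma-1.\tag{2.5}$$
By (2.1), small singular values of $A$ contribute little to $D$. This allows us to replace $A^{-1}$ in $D$ by a polynomial whose degree does not depend on the condition number of $A$.

We use the polynomials behind fourth-kind Chebyshev relaxation [11]. For $\sigma=\sin\vartheta\in(0,1]$ and $m\ge1$, let
$$p_m(\sigma^2)=\frac1{2m+1}\sum_{k=-m}^m\cos2k\vartheta=\frac{\sin(2m+1)\vartheta}{(2m+1)\sin\vartheta}.$$
Then $p_m$ is a polynomial of degree $m$ with $p_m(0)=1$, and
$$|p_m(\sigma^2)|\le\min\{1,(m\sigma)^{-1}\}\le(m\sigma)^{-\varepsilon},\qquad0\le1-p_m(\sigma^2)\le2m\sigma.\tag{2.6}$$
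The last bound follows from $1-\cos2k\vartheta\le2|\sin k\vartheta|\le2|k|\sigma$. Define
$$Y_m=(I-p_m(A^*A))A^{-1},\quad F_{P,m}=(I-M^{-2}PP^*)^m,\quad F_{R,m}=(I-M^{-2}RR^*)^m.$$
Because $p_m(0)=1$, the matrix $Y_m$ is a polynomial of degree $m-1$ in $A^*A$, multiplied by $A^*$. Finally, we enforce the constraint $R^*\mathbf f=0$ by a penalty:
$$T=\begin{bmatrix}D\\KMR^*\end{bmatrix},\qquad T_m=\begin{bmatrix}F_{P,m}Y_mF_{R,m}\\KMR^*\end{bmatrix}.$$

**Lemma 2.6 (Short-range approximation).** *For an admissible triple satisfying (2.5), $\sigma_{\min}(T)=s$. The matrix $T_m$ has reach $6m$, and*
$$\|T-T_m\|\le C_1Km^{-\varepsilon},\qquad C_1=5M^8.$$

*Proof.* By (2.1), $s\le\|D\|\le K$. Hence
$$\|T\mathbf u\|^2\ge s^2\|F_R\mathbf u\|^2+K^2\|(I-F_R)\mathbf u\|^2\ge s^2\|\mathbf u\|^2,$$
with equality for a minimizer in Definition 2.2. Each term of $T_m$ has at most $6m$ factors of reach $1$.

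By (2.1) and (2.6),
$$\|D-F_PY_mF_R\|\le Km^{-\varepsilon},\qquad\|Y_m\|\le2m.$$
The matrices $F_{P,m}$ and $F_{R,m}$ are contractions, and they differ from $F_P$ and $F_R$ by at most $(1-M^{-4})^m$. Substituting them changes $F_PY_mF_R$ by at most $4me^{-m/M^4}\le4M^8/m$. Adding the two errors gives the bound. ∎

### 2.3. Stability of $\Pi$ and two-grid convergence

For an integer $r\ge1$, define the *local stability measure*
$$s_r=\sigma_r^-(T_r).$$
To compute it, form the columns of $T_r$ located in a cube of side $r$, take their smallest singular value, and minimize over cubes. These columns depend only on the concentric window of side $13r$. No system with $A$ or $A_c$ is solved. If unit cubes contain a bounded number of indices and $r$ is fixed, this amounts to $O(n)$ independent problems of bounded size.

**Theorem 2.7 (Locality of stability).** *Let $(A,P,R)$ be admissible with $\beta+\gamma>1$, and let $\varepsilon$ satisfy (2.5). Then, for every integer $r\ge1$,*
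$$|s_r-s|\le C_0Kr^{-\varepsilon},\qquad C_0=5M^8\Big(5+\frac{18\pi d}{1-2^{\varepsilon-1}}\Big).$$

*Proof.* We localize one length scale at a time, as in Bernstein's inverse theorems of approximation theory. Choose $J$ with $2^J\le r<2^{J+1}$ and write
$$T=\sum_{j=0}^J\Delta_j+(T-T_{2^J}),\qquad\Delta_0=T_1,\quad\Delta_j=T_{2^j}-T_{2^{j-1}}.$$
Each $\Delta_j$ has reach $6\cdot2^j$ and norm at most $3C_1K2^{-j\varepsilon}$. For $j\ge1$ this follows from Lemma 2.6, and for $j=0$ from $\|T_1\|\le2+KM^2$. Lemma 2.5 gives
$$\Lambda_r(T)\le\frac{18\pi dC_1K}r\sum_{j=0}^J2^{j(1-\varepsilon)}+2C_1K2^{-J\varepsilon}\le\Big(\frac{18\pi d}{1-2^{\varepsilon-1}}+4\Big)C_1Kr^{-\varepsilon}.$$
By (2.4) and Lemma 2.6,
$$|s_r-s|\le|\sigma_r^-(T_r)-\sigma_r^-(T)|+|\sigma_r^-(T)-\sigma_{\min}(T)|\le C_1Kr^{-\varepsilon}+\Lambda_r(T).$$
Combining the last two displays proves the claim. ∎

We say that a triple *passes the test at size $r$* if $s_r\ge2C_0Kr^{-\varepsilon}$.

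**Corollary 2.8 (A necessary and sufficient test).** *Assume the hypotheses of Theorem 2.7, and let $\alpha$ be as in Lemma 2.3.*

1. *If the triple passes the test at size $r$, then $s\ge C_0Kr^{-\varepsilon}$ and $\|\Pi\|_\alpha\le r^\varepsilon/C_0$.*
2. *If $A_c$ is nonsingular, the triple passes whenever $r^\varepsilon\ge3C_0K\|\Pi\|_\alpha$.*

*In particular, a family with common parameters is uniformly stable if and only if all its members pass the test at one common size.*

*Proof.* Combine Theorem 2.7 with (2.2). ∎

**Remark 2.9 (Frozen coefficients).** The columns of $T_r$ are polynomials in the window matrices. Suppose that each window of side $13r$ of an admissible triple is within $\eta$, in operator norm, of a window of some admissible triple with measure at least $s_0$. The comparison triple may vary with the window. Applying Theorem 2.7 to both triples gives
$$s\ge s_0-2C_0Kr^{-\varepsilon}-C(r,K,M)\,\eta.$$
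Fourier analysis of admissible frozen stencils can therefore cover regions of slow variation. Boundaries and interfaces can be tested directly.

Under strong approximation properties, the polynomials can be dropped. Let $\lambda_r$ be the minimum of $\|A_c\mathbf x\|/\|AP\mathbf x\|$ over nonzero coarse vectors supported in some cube of side $r$.

**Theorem 2.10 (A simpler test for $\beta=\gamma=1$).** *If $(A,P,R)$ is admissible with $\beta=\gamma=1$, then*
$$\frac1{2M}\Big(\lambda_r-\frac{5\pi dM^3K_R^{1/2}}r\Big)\le s\le MK_P^{1/2}\lambda_r.$$

*Proof.* The matrices $AP$ and $A_c$ have reaches $2$ and $3$, and norms at most $M$ and $M^2$. Also $\lambda_r\le M$. Integrating $\lambda_r^2\|AP\varphi_y\mathbf x\|^2\le\|A_c\varphi_y\mathbf x\|^2$ over $y$ and using Lemma 2.5 gives, for every $\mathbf x$,
$$\lambda_r\|AP\mathbf x\|\le\|A_c\mathbf x\|+\frac{5\pi dM^2}r\|\mathbf x\|.\tag{2.7}$$
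Let $\mathbf f$ be a minimizer in Definition 2.2, and write $A^{-1}\mathbf f=P\mathbf x+D\mathbf f$. This sum is orthogonal and $\|A^{-1}\mathbf f\|\le K_R^{1/2}$, so $\|\mathbf x\|\le MK_R^{1/2}$. Further, $\|AP\mathbf x\|\ge1-s$ and $\|A_c\mathbf x\|=\|R^*AD\mathbf f\|\le Ms$. Substitution in (2.7) proves the lower bound.

For the upper bound we may assume $s>0$. Every $R$ satisfies a FAP with power $0$ and constant $1$, so Lemma 2.3 gives $\|\Pi\|_1\le K_P^{1/2}/s$. For any $\mathbf x$, put $\mathbf g=(I-F_R)AP\mathbf x$. Then $\|\mathbf g\|\le M\|A_c\mathbf x\|$ and $P\mathbf x=\Pi A^{-1}\mathbf g$. Thus $\|AP\mathbf x\|\le MK_P^{1/2}s^{-1}\|A_c\mathbf x\|$. ∎

Once stability is known, windows also determine the convergence factor. Let $B$ have reach $1$ and $\|B\|\le M$, and consider
$$E=(I-\Pi)(I-BA)^\nu.$$
This includes Richardson relaxation on the normal equations, and Jacobi relaxation when the diagonal of $A$ is bounded away from zero.

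**Theorem 2.11 (Locality of the two-grid convergence factor).** *Fix the parameters in Definition 2.1, an integer $\nu\ge0$, numbers $s_0,\eta>0$, and $\alpha\in(0,1)$ with $1-\gamma<\alpha<\beta$. There are an integer $r$ and a polynomial $q$ in $A,A^*,PP^*,RR^*,B,B^*$, depending only on these data, such that*
$$\big|\,\|E\|_\alpha-\sigma_r^+(q)\big|\le\eta$$
*for every admissible triple with $s\ge s_0$ and every $B$ as above. Hence windows of $A,P,R,B$ of a size independent of $n$ determine $\|E\|_\alpha$ to within $\eta$.*

*Proof.* Consider $n\times n$ matrix-valued functions of $(A,P,R,B)$ on this class. Let $\mathcal L$ consist of those that can be approximated in norm by polynomials in the six listed matrices, uniformly over the class. Each member of $\mathcal L$ is uniformly bounded, so $\mathcal L$ is closed under sums, products, adjoints and uniform limits. By the Weierstrass theorem, it contains every continuous function of a Hermitian member.

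In particular, $|A|^\alpha\in\mathcal L$. By Lemma 2.6 and its proof, $F_P,F_R,D\in\mathcal L$. So is $D^\dagger=h(D^*D)D^*$, where $h(t)=1/\max\{t,s_0^2\}$. Next, consider
$$X_1=|A|^\alpha A^{-1}F_R=A^*|A^*|^{\alpha-2}F_R,\qquad X_2=F_P|A|^{-\alpha},\qquad X_3=A|A|^{-\alpha}.$$
In the factors $|A^*|^{\alpha-2}$ and $|A|^{-\alpha}$, replace each singular value $\sigma$ by $\max\{\sigma,\delta\}$. This produces members of $\mathcal L$, with errors at most
$$K_R^{1/2}\delta^{\alpha+\gamma-1},\qquad K_P^{1/2}\delta^{\beta-\alpha},\qquad\delta^{1-\alpha}.$$
All three tend to zero with $\delta$, so $X_1,X_2,X_3\in\mathcal L$. By Lemma 2.3,
$$|A|^\alpha E|A|^{-\alpha}=X_1D^\dagger X_2\,(I-|A|^\alpha BX_3)^\nu\in\mathcal L.$$
Choose a polynomial $q$ within $\eta/2$ of this function. Its reach and norm are bounded on the class, so $\Lambda_r(q)\le\eta/2$ for some fixed $r$. Now apply (2.4). ∎

### 2.4. Sharpness

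The following lower bound applies to every procedure whose output depends only on which windows occur.

**Theorem 2.12 (Lower bound for local tests).** *Let $0\le\beta,\gamma\le1$ and $\varepsilon=\beta+\gamma-1\ge0$. Let $K\ge2$, let $\rho\ge1$ be an integer, and set*
$$\mu=\min\{1,(K-1)(6\rho+12)^{-\varepsilon}\}.$$
*There are two $\rho$-indistinguishable triples, admissible with $d=1$, $M=2$ and $K_P=K_R=K$, whose stability measures satisfy $s'-s\ge\mu/4$. If $\mu=1$, then $s=0$ and $s'\ge1/4$.*

*Proof.* We place one stencil on two cycles of different lengths. Put $L=2\rho+4$ and $\delta=1/(3L)$. For $N\in\{L,2L\}$, let $S$ be the cyclic shift on $\mathbb C^N$, and let
$$H=\tfrac13\big((1+L^{-1})I-e^{i\pi/L}S\big).$$
This matrix is normal, and $\|H\|\le1$. For $N=2L$, it has the eigenvalue $\delta$, and no eigenvalue has smaller modulus. For $N=L$, every eigenvalue $\omega$ of $e^{i\pi/L}S$ satisfies
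$$|1+L^{-1}-\omega|\ge|1-\omega|\ge2\sin\frac\pi{2L}\ge\frac2L,$$
so every eigenvalue of $H$ has modulus at least $2\delta$.

Set $\kappa=(\mu\delta^{-\varepsilon})^{1/2}$, $w=\kappa\delta^\beta$ and $z=\kappa\delta^\gamma$, and define
$$A=\begin{bmatrix}H&0\\0&I\end{bmatrix},\qquad P=\begin{bmatrix}I\\wI\end{bmatrix},\qquad R=\begin{bmatrix}I\\-zI\end{bmatrix}.$$
Then $\kappa^2\le K-1$ and $wz=\mu\delta$. Also $w^2=\mu\delta^{1+\beta-\gamma}\le1$, and likewise $z^2\le1$, so we may take $M=2$. Orthonormal bases of $\ker P^*$ and $\ker R^*$ are
$$N_P=\frac1{\sqrt{1+w^2}}\begin{bmatrix}-wI\\I\end{bmatrix},\qquad N_R=\frac1{\sqrt{1+z^2}}\begin{bmatrix}zI\\I\end{bmatrix}.$$
Thus $\|F_P|A|^{-\beta}\|^2\le w^2\delta^{-2\beta}+1\le K$, and similarly for $R$. With $c=\sqrt{(1+w^2)(1+z^2)}\le2$,
$$N_P^*A^{-1}N_R=c^{-1}(I-\mu\delta H^{-1}).$$
The smallest singular value of this matrix is $s=(1-\mu)/c$ for $N=2L$. For $N=L$ it is $s'\ge(1-\mu/2)/c$. This gives the stated bounds.

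Locate the two fine indices and the coarse index numbered $j\in\{0,\dots,N-1\}$ at $\min\{j,N-j\}$. This folds the cycle onto $[0,N/2]$, and all three matrices have reach $1$. Since $N/2\ge\rho+2$, an interval of length $\rho$ contains at most one fold. Its window, if nonempty, is one path around that fold or two oppositely oriented paths. The stencils do not depend on $N$, so the same windows occur in both triples, up to integer translation. ∎

**Corollary 2.13 (No local test for $\beta+\gamma\le1$).** *Let $\beta+\gamma\le1$ and $\beta\le\alpha\le1-\gamma$. For every integer $\rho\ge1$, there are two $\rho$-indistinguishable triples, admissible with $d=1$ and $K_P=K_R=M=2$, such that one has singular $A_c$ and the other has $\|\Pi\|_\alpha\le8$.*

*Proof.* Apply Theorem 2.12 with powers $\alpha$ and $1-\alpha$ and with $K=2$, so that $\mu=1$. Use (2.2), and then lower the powers to $\beta$ and $\gamma$. ∎

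Now let $\beta,\gamma\le1$ and $0<\varepsilon=\beta+\gamma-1<1$. Theorems 2.7 and 2.12 show that the error $Kr^{-\varepsilon}$ is optimal up to a constant, for $K\ge2$ and $r^\varepsilon\ge K$. They also show that, as $K$ grows, the window size needed in the worst case to distinguish $s=0$ from $s\ge1/4$ has exact order
$$K^{1/(\beta+\gamma-1)}.$$
By Theorem 2.10, this last statement also holds for $\beta=\gamma=1$.

## 3. Multilevel convergence

A recursive coarse solve converges in the norm $\|\mathbf x\|_{\alpha,c}=\big\||A_c|^\alpha\mathbf x\big\|$, while the fine level measures its error by $\|P\mathbf x\|_\alpha$. For $\alpha=1/2$, Manteuffel and Southworth [12] proved these norms equivalent under their angle condition, with $\beta\ge1$ and $\gamma>0$. We derive the equivalence from stability, so no further test is needed.

In this section $0<\beta,\gamma\le1$ and $\beta+\gamma>1$. Powers greater than $1$ may first be lowered to $1$.

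### 3.1. Equivalence of inner products

The next lemma is a relative of discrete Kato square root estimates, for which extra regularity and interpolation are a standard route (compare [2]). It needs no accretivity and makes no use of locations.

**Lemma 3.1 (Equivalence of inner products).** *Let $(A,P,R)$ be admissible with $0<\beta,\gamma\le1$, $\beta+\gamma>1$ and $s\ge s_0>0$. For each $0\le\alpha<\beta$ there is $c_1\ge1$, depending only on $\alpha,\beta,\gamma,K_P,K_R,M,s_0$, such that*
$$c_1^{-1}\|\mathbf x\|_{\alpha,c}\le\|P\mathbf x\|_\alpha\le c_1\|\mathbf x\|_{\alpha,c}\qquad\text{for all }\mathbf x.$$
*In particular, $(A_c^*A_c)^{1/2}$ and $P^*|A|P$ are uniformly spectrally equivalent if $\beta>1/2$.*

*Proof.* Constants $C$ depend only on the listed parameters. We first show that, for every $t>0$,
$$\|P\mathbf x\|_\beta\le C\big(t^\beta\|\mathbf x\|+t^{\beta-1}\|A_c\mathbf x\|\big).\tag{3.1}$$
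Define $t_0$ by $Kt_0^{\beta+\gamma-1}=s_0/2$. For $t\ge t_0$, (3.1) follows from $\|P\mathbf x\|_\beta\le M\|\mathbf x\|$.

For $t<t_0$, let $Z$ be the spectral projection of $|A|$ for $[0,t)$. Split $AP\mathbf x=\mathbf g+\mathbf h$ with $\mathbf h=F_RAP\mathbf x$, so that $\|\mathbf g\|\le M\|A_c\mathbf x\|$. Then
$$P\mathbf x=\mathbf v+(I-Z)A^{-1}\mathbf h,\qquad\mathbf v=ZP\mathbf x+(I-Z)A^{-1}\mathbf g.$$
Since $\beta\le1$,
$$\|\mathbf v\|_\beta\le M\big(t^\beta\|\mathbf x\|+t^{\beta-1}\|A_c\mathbf x\|\big).$$
Applying $F_P$ to the decomposition of $P\mathbf x$ gives
$$(D-F_PZA^{-1}F_R)\mathbf h=-F_P\mathbf v.$$
By (2.1), $\|F_PZA^{-1}F_R\|\le s_0/2$. Hence $\|\mathbf h\|\le2K_P^{1/2}s_0^{-1}\|\mathbf v\|_\beta$. Because $\beta-1\ge-\gamma$, we also have $\|A^{-1}\mathbf h\|_\beta\le K_R^{1/2}\|\mathbf h\|$. Therefore $\|P\mathbf x\|_\beta\le(1+2K/s_0)\|\mathbf v\|_\beta$, which proves (3.1).

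*Upper bound.* The case $\alpha=0$ is immediate, so let $\alpha>0$. Write $\mathbf x=\sum_k\mathbf x_k$, where $\mathbf x_k$ lies in the spectral subspace of $|A_c|$ for $[2^k,2^{k+1})$. From (3.1) with $t=2^k$ and Hölder's inequality,
$$\|P\mathbf x_k\|_a\le\|P\mathbf x_k\|^{1-a/\beta}\|P\mathbf x_k\|_\beta^{a/\beta}\le C2^{ka}\|\mathbf x_k\|,\qquad0\le a\le\beta.$$
Put $\eta=\min\{\alpha,\beta-\alpha\}$ and $b_k=2^{k\alpha}\|\mathbf x_k\|$. For $k\le l$,
$$\big|\langle|A|^\alpha P\mathbf x_k,|A|^\alpha P\mathbf x_l\rangle\big|\le\|P\mathbf x_k\|_{\alpha+\eta}\|P\mathbf x_l\|_{\alpha-\eta}\le C2^{-\eta(l-k)}b_kb_l.$$
Summation gives $\|P\mathbf x\|_\alpha^2\le C\sum_kb_k^2\le C\|\mathbf x\|_{\alpha,c}^2$.

*Lower bound.* The triple $(A^*,R,P)$ has powers $\gamma,\beta$ and coarse matrix $A_c^*$. Its compression is $D^*$, so it has the same measure $s$. First let $1-\gamma<\alpha<\beta$. The upper bound for this triple, with exponent $1-\alpha<\gamma$, reads
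$$\big\||A^*|^{1-\alpha}R\,|A_c^*|^{\alpha-1}\big\|\le C.$$
Taking adjoints,
$$\|\mathbf x\|_{\alpha,c}=\big\||A_c^*|^{\alpha-1}R^*AP\mathbf x\big\|\le C\big\||A^*|^{\alpha-1}AP\mathbf x\big\|=C\|P\mathbf x\|_\alpha.$$

For $\alpha\le1-\gamma$, put $a=(1-\gamma+\beta)/2$. The case just proved and $PP^\dagger=I-F_P$ give
$$\|P^\dagger\mathbf v\|_{a,c}\le C\|(I-F_P)\mathbf v\|_a\le C(1+K_P^{1/2})\|\mathbf v\|_a.$$
Also $\|P^\dagger\|\le M$. The Heinz inequality states that
$$\|H_1^\theta XH_0^{-\theta}\|\le\|X\|^{1-\theta}\|H_1XH_0^{-1}\|^\theta$$
for Hermitian positive definite $H_0,H_1$ and $0\le\theta\le1$. Take $X=P^\dagger$, $H_0=|A|^a$, $H_1=|A_c|^a$ and $\theta=\alpha/a$. This yields $\|P^\dagger\mathbf v\|_{\alpha,c}\le C\|\mathbf v\|_\alpha$, and $\mathbf v=P\mathbf x$ completes the proof. ∎

The condition $\beta+\gamma>1$ is needed here as well.

**Example 3.2.** Let $\beta,\gamma>0$ with $\beta+\gamma=1$, let $0<\delta<1$, and take
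$$A=\operatorname{diag}(\delta,1,1,1),\quad P=[\mathbf e_1+\delta^\beta\mathbf e_2,\ \mathbf e_3,\ \mathbf e_4],\quad R=[\mathbf e_1+\delta^\gamma\mathbf e_3,\ \mathbf e_2,\ \mathbf e_4].$$
The spaces $\ker P^*$ and $\ker R^*$ are spanned by $\mathbf e_2-\delta^\beta\mathbf e_1$ and $\mathbf e_3-\delta^\gamma\mathbf e_1$. Thus we may take $K_P=K_R=M=2$, and $s\ge1/2$. For $\mathbf x=(0,1,0)^T$ and $0<\alpha\le1$, however,
$$\|P\mathbf x\|_\alpha=1,\qquad\|\mathbf x\|_{\alpha,c}\le\|A_c\mathbf x\|^\alpha=\delta^{\alpha\gamma}.$$
The equivalence fails as $\delta\to0$, although the triples are uniformly stable.

### 3.2. Multilevel convergence

Let $A_{\ell+1}=R_\ell^*A_\ell P_\ell$ for $1\le\ell<\ell_{\max}$. On level $\ell$, the $W$-cycle performs $\nu$ relaxation steps with error propagation $G_\ell=I-A_\ell^*A_\ell$, followed by a correction computed with two cycles on level $\ell+1$. The last level is solved exactly. Denote the error propagation of the cycle by $E_\ell$.

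**Theorem 3.3 ($W$-cycle convergence from local tests).** *Suppose all triples $(A_\ell,P_\ell,R_\ell)$ are admissible with common parameters, where $0<\beta,\gamma\le1$ and $\beta+\gamma>1$. Locations may be chosen separately for each triple. Suppose every triple has measure at least $s_0>0$; this holds with $s_0=C_0Kr^{-\varepsilon}$ if all pass the test at size $r$.*

*Let $1-\gamma\le\alpha<\beta$, take $c_1$ from Lemma 3.1, and choose $\nu$ so that*
$$\nu^{(\beta-\alpha)/2}\ge4c_1^2K^2/s_0^2.$$
*Then, independently of $n$ and the number of levels,*
$$\|E_1\|_\alpha\le\frac{2K}{s_0}\,\nu^{-(\beta-\alpha)/2}\le\frac12.$$
*The $\sqrt{A^*A}$-norm is included when $\beta>1/2$ and $\gamma\ge1/2$.*

*Proof.* We use the classical perturbation argument [7]. We have $E_{\ell_{\max}}=0$ and
$$E_\ell=(I-\Pi_\ell)G_\ell^\nu+P_\ell E_{\ell+1}^2A_{\ell+1}^{-1}R_\ell^*A_\ell G_\ell^\nu.$$
Let $\rho_\ell$ be the norm of $E_\ell$ in the $\alpha$-norm of level $\ell$. For $0\le\sigma\le1$,
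$$\sigma^{\beta-\alpha}(1-\sigma^2)^\nu\le\nu^{-(\beta-\alpha)/2}.$$
By (2.2), the first term of $E_\ell$ therefore has norm at most $\zeta=(K/s_0)\nu^{-(\beta-\alpha)/2}$.

Apply Lemma 3.1 on both sides of $E_{\ell+1}^2$. Since $\|G_\ell\|_\alpha\le1$, the second term has norm at most
$$c_1^2\rho_{\ell+1}^2\|\Pi_\ell\|_\alpha\le C_*\rho_{\ell+1}^2,\qquad C_*=c_1^2K/s_0\ge1.$$
Thus $\rho_\ell\le\zeta+C_*\rho_{\ell+1}^2$. The choice of $\nu$ gives $4C_*\zeta\le1$, and induction from the last level yields $\rho_\ell\le2\zeta\le1/2$. ∎

## 4. A model problem

The transfer operators in Theorem 2.12 were designed for the lower bound. Locality also fails for plain aggregation, with $\beta=\gamma=1/2$.

Let $L=2\rho+4$ be large and put $\tau=\pi/L$. On a cycle of length $N\in\{L,2L\}$, let $A$ be the three-point circulant with symbol $a/2$, where
$$a(\theta)=\sin^2\frac\theta2+i\tau\sin\theta-b,\qquad b=\tfrac12\sin^2\tau+i\tau\sin\tau\cos\tau.$$
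Then $\|A\|\le1$. Up to scaling, $A$ is a second-order discretization of
$$-\tfrac14u''+u'-\big(\tfrac12+i\big)u$$
with mesh width $\tau$, on a circle of circumference $\pi$ or $2\pi$. Let $R=P$ have columns $(\mathbf e_{2j}+\mathbf e_{2j+1})/\sqrt2$. Below, $c$ and $C$ are positive constants independent of $L$.

*Approximation properties.* For $3\tau\le|\theta|\le\pi$,
$$\operatorname{Re}a(\theta)\ge\theta^2/\pi^2-\tau^2/2\ge c(\theta^2+\tau^2).$$
For $|\xi|\le3$, the function $a(\tau\xi)/\tau^2$ converges uniformly as $\tau\to0$ to $\xi^2/4-1/2+i(\xi-1)$, which has no real zero. Hence, for large $L$,
$$c(\theta^2+\tau^2)\le|a(\theta)|\le C(\theta^2+\tau^2)\qquad(|\theta|\le\pi).$$
So $A$ is nonsingular, and
$$\|F_P\mathbf v\|^2=\tfrac12\sum_j|v_{2j+1}-v_{2j}|^2\le C\|\mathbf v\|_{1/2}^2.$$
Since $A$ is normal, both weak approximation properties hold uniformly on both cycles.

*Stability.* For $-\pi/2<\theta\le\pi/2$, the Fourier modes $\theta$ and $\theta+\pi$ span a space invariant under $A$ and $F_P$. Within it, the range of $P$ is spanned by a unit vector whose components have moduli $|\cos(\theta/2)|$ and $|\sin(\theta/2)|$. The coarse symbol is therefore $a_c/2$, where
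$$a_c(\theta)=\cos^2\tfrac\theta2\,a(\theta)+\sin^2\tfrac\theta2\,a(\theta+\pi)=\tfrac12\sin^2\theta+i\tau\sin\theta\cos\theta-b.$$
The corresponding singular value of $D$ on $\ker R^*$ is
$$\frac{2|a_c(\theta)|}{|a(\theta)|\,|a(\theta+\pi)|}.$$

For $N=2L$, the frequency $\theta=\tau$ occurs and $a_c(\tau)=0$, so $A_c$ is singular. For $N=L$, only multiples of $2\tau$ occur, and for these
$$|\operatorname{Re}a_c(\theta)|=\tfrac12|\sin^2\theta-\sin^2\tau|\ge c(\theta^2+\tau^2).$$
Hence $s\ge c$, and $\Pi$ is uniformly stable in the $\sqrt{A^*A}$-norm.

The two systems have identical stencils and aggregates, so no segment shorter than the smaller cycle distinguishes them. The cause is the familiar doubling of diffusion by pairwise aggregation [3]. The coarse operator approximates $-\frac12u''+u'-(\frac12+i)u$, which annihilates $e^{ix}$. This function is periodic only on the larger circle.

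## 5. Discussion

For admissible triples, $\beta+\gamma>1$ is exactly the range in which stability can be decided locally. The reason is visible in (2.1). Above the threshold, singular values of $A$ below $t$ contribute at most $Kt^{\beta+\gamma-1}$ to $D$. At the threshold, one mode spread over the whole domain can make $A_c$ singular. This does not exclude global criteria at $\beta+\gamma=1$, such as the variant mentioned in a footnote of [12].

The results have several limitations. The tests take the FAPs and their constants as given and do not verify them. The constants in the error bounds are not optimized, and no numerical experiments are reported. Theorem 2.10 is the most direct candidate for implementation, since it uses only columns of $AP$ and $A_c$. The $W$-cycle bound may require many relaxation steps, and no $V$-cycle bound is claimed. Finally, we have not determined whether an instability found on a cube can be removed by changing $P$ and $R$ only near that cube.

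## Appendix

*Proof of Lemma 2.5.* Since $\|\varphi\|_{L^2}=1$, every located vector satisfies
$$\int\|\varphi_y\mathbf u\|^2dy=\|\mathbf u\|^2.\tag{A.1}$$
Apply this to $\mathbf u$ and $X\mathbf u$. The triangle inequality in $L^2(dy)$ then gives both $\Lambda_r(X)\le2\|X\|$ and (2.3).

Each $\varphi_y\mathbf u$ is supported in a cube of side $r$. For a unit vector $\mathbf u$, (A.1) therefore implies
$$\sigma_r^-(X)\le\Big(\int\|X\varphi_y\mathbf u\|^2dy\Big)^{1/2}\le\sigma_r^+(X).$$
Choosing $\mathbf u$ to minimize or maximize $\|X\mathbf u\|$ and using (2.3) proves the upper bounds in (2.4). The lower bounds hold by definition.

Now suppose that $X$ has reach $\rho$. Let $W_\xi$ be the unitary diagonal matrix that multiplies a component located at $x$ by $e^{i\xi\cdot x}$, and let $\widehat\varphi$ be the unitary Fourier transform of $\varphi$. Plancherel's theorem in $y$, applied to each component, gives
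$$\int\|(X\varphi_y-\varphi_yX)\mathbf u\|^2dy=\int|\widehat\varphi(\xi)|^2\,\|(XW_\xi-W_\xi X)\mathbf u\|^2d\xi.\tag{A.2}$$
For unit vectors $\mathbf u,\mathbf v$, the function
$$f(t)=\langle W_{-t\xi}XW_{t\xi}\mathbf u,\mathbf v\rangle$$
is a finite exponential sum with frequencies of modulus at most $\rho|\xi|_1$. It satisfies $|f|\le\|X\|$ on $\mathbb R$. Bernstein's inequality [1, Chapter 11] states that an entire function of exponential type at most $\omega$, bounded on $\mathbb R$, satisfies $\sup_{\mathbb R}|f'|\le\omega\sup_{\mathbb R}|f|$. Hence $|f(1)-f(0)|\le\rho|\xi|_1\|X\|$, and so
$$\|XW_\xi-W_\xi X\|\le\rho|\xi|_1\|X\|.$$
Finally,
$$\int|\xi|_1^2\,|\widehat\varphi(\xi)|^2d\xi\le d\,\|\nabla\varphi\|_{L^2}^2=\frac{\pi^2d^2}{r^2}.$$
Inserting these two bounds in (A.2) gives $\Lambda_r(X)\le\pi d\rho\|X\|/r$. ∎
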